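# Limits of Min-Rank Algorithms on Tree Structures: Gluing Graphs along $k$ Vertices or $k$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dau and Chee (2013) computed the min-ranks of graphs assembled in a tree from tractable pieces, with adjacent pieces joined by one edge. Up to an additive constant, their algorithm stores one bit about each subtree. They asked what happens when more edges are allowed.

We determine all the ways in which a graph can affect a min-rank over $\mathbb F_q$ through $k$ boundary vertices. Every finite family of matrices that is closed under three obvious symmetries is simulated exactly by an undirected graph. For each fixed $q$, three lower bounds follow.

First, and unconditionally, summarizing a piece requires $q^{k^2-O(k)}$ bits across $k$ vertices and $2^{\Omega(k^2)}$ bits across $k$ edges. Second, min-rank at pathwidth $k$ is equivalent to nondeterministic computation with about $k^2$ registers over $\mathbb F_q$. Hence the $q^{(k+1)^2}n^{O(1)}$ algorithm of Perles and Weinstein (2026) has the optimal base, assuming the Primal Pathwidth SETH. Third, for a path of pieces with components of bounded order, joined by $k$ edges, min-rank is computable in polynomial time if $k=O(\sqrt{\log n})$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, this threshold cannot be raised by any computable factor that increases to infinity.

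## 1 Introduction

### 1.1 Background

The min-rank of a graph was defined by Haemers [6] as an upper bound on the Shannon capacity. Bar-Yossef et al. [1] showed that it is the length of a shortest scalar linear index code. Computing it is NP-hard (Peeters [11]), so it is natural to decompose the graph along small cuts.

Berliner and Langberg [3] gave a formula for the min-rank across a cut vertex. Dau and Chee [4] used it to treat graphs with *simple tree structures*, whose nodes are tractable graphs joined by single edges. For each subtree, their table holds two min-ranks that differ by at most one. Their Open Problem III concerns nodes joined by $k\ge2$ edges.

Perles and Weinstein [12] recently gave an algorithm that runs in time $q^{(k+1)^2}n^{O(1)}$ on graphs of order $n$ with a given tree decomposition of width $k$. Its tables are indexed by the subspaces of $\mathbb F_q^{2k+2}$. They also reduced satisfiability to low-rank completion of matrices with fixed and free entries. As they point out, this does not give a matching lower bound for graphs. A matrix that fits a graph has no fixed entries other than zeros, and its pattern is symmetric.

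Related questions have been studied for other parameters. Van der Holst [7] treated separators of size two for the minimum rank of symmetric matrices. Jansen and Wulms [8] counted the boundary behaviors of graphs for Independent Set.

### 1.2 Our Contribution

Consider the matrices that fit one side of a separator. This family is closed under transposition, under field automorphisms, and under multiplying boundary rows and columns by scalars, including zero. Our main result, Theorem 3.1, says that there is no other restriction. Every finite family with these closure properties behaves, in every context and up to an additive constant, like the family of some undirected graph.

We derive the following limits on extensions of [4] and [12], for every fixed $q$.

1. There is a polynomial time reduction from nondeterministic programs with $w$ registers over $\mathbb F_q$ to min-rank at pathwidth $\sqrt w+O(1)$, and a nearly matching reduction back (Theorem 4.1). Under the Primal Pathwidth SETH of Lampis [9], the base $q$ in [12] is therefore optimal.
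2. For a path of nodes with components of bounded order, the tractable number of edges between consecutive nodes is $\Theta(\sqrt{\log n})$, unless $\mathrm{FPT}=\mathrm W[1]$ (Theorem 4.4).
3. The one-bit table of [4] must grow to $q^{k^2-O(k)}$ bits across $k$ vertices and $2^{\Omega(k^2)}$ bits across $k$ edges (Theorem 4.6). This needs no hypothesis.

A claimed refutation of ETH and SETH is reported in [12]. We assume neither of them. The graphs in Theorem 3.1 are very large, and so are the constants in our bounds. We do not settle the case of a fixed $k$ with arbitrary tractable nodes.

Several ingredients have precedents. Our graph is a product construction in the spirit of Geiger [5], applied to the bi-representations of Peeters [11]. Lemma 3.3 is a finite relative of the theorems on orthogonality-preserving maps of idempotents (see Šemrl [13]), and its first step is an argument of Kochen–Specker type (compare [2]). Square-root packing of variables also appears in the reduction of [12]. The main new step is to control fitting matrices whose rank is *larger* than the minimum, which is necessary for gluing.

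### 1.3 Organization

Section 2 contains the definitions. Section 3 proves the simulation theorem, and Section 4 derives the lower bounds. Section 5 lists open problems.

## 2 Notation and Definitions

We fix $\mathbb F=\mathbb F_q$, and all constants may depend on $q$. Graphs are simple and undirected. A matrix *fits* $G$ if its diagonal entries are nonzero and it vanishes at all pairs of distinct nonadjacent vertices. The least rank of such a matrix is $\operatorname{minrk}(G)$.

**Definition 2.1.** Let $\mathscr P$ be a family of graphs. A *$k$-multiplicity tree structure* of $G$ is a partition of $V(G)$ into *nodes*, each inducing a member of $\mathscr P$, together with a tree on the nodes. Two nodes are joined by at most $k$ edges if they are adjacent in the tree, and by none otherwise. If the tree is a path, we speak of a *path structure*.

This follows the wording of Open Problem III in [4]. A remark in [4] also requires the $k$ edges to share an endpoint. That endpoint is then a cut vertex, and the formula of [3] applies.

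Let $\mathscr P_c$ be the family of graphs whose components have at most $c$ vertices. It is hereditary, and both membership and min-rank are computable in polynomial time, as [4] requires.

A matrix has *border* $B$ if its row set and column set both contain $B$. Its other rows and columns are *inner*. If $P$ and $N$ have border $B$, we obtain $P\boxplus N$ by making their inner indices disjoint, extending both by zeros, and adding them.

Adding a multiple of an inner row of $P$ to another row of $P$ does not change $\operatorname{rank}(P\boxplus N)$. Replacing the inner rows by any list of their linear combinations does not increase it. The same holds for columns. If $A$ is the inner block of $P$ and $|B|=k$, then

$$\operatorname{rank}(P\boxplus N)\ge \operatorname{rank}A+\operatorname{rank}N-2k. \tag{1}$$

Indeed, erasing the border rows and columns of $P$ changes the rank by at most $2k$ and leaves a direct sum.

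A *twist* applies an automorphism of $\mathbb F$ to all entries and then possibly transposes the matrix. The *closure* $\overline{\mathcal F}$ of a family $\mathcal F$ with border $B$ consists of all matrices obtained from a member by a twist, followed by multiplying each border row and each border column by an arbitrary scalar. Zero is allowed.

**Definition 2.2.** A *gadget* on $B$ is a graph $H$ containing $B$ as an independent set of *terminals*. Let $\mathcal M(H)$ be the family of matrices indexed by $V(H)$ that vanish on $B\times B$, vanish at all pairs of distinct nonadjacent vertices, and have nonzero diagonal entries outside $B$.

Clearly $\mathcal M(H)$ equals its own closure.

## 3 The Boundary Behavior of Graphs

### 3.1 The Simulation Theorem

**Theorem 3.1.** *Let $\mathcal F$ be a nonempty finite family of matrices over $\mathbb F$ with border $B$. There are a gadget $H$ on $B$ and an integer $r$ such that, for every matrix $N$ with border $B$,*

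$$\min_{M\in\mathcal M(H)}\operatorname{rank}(M\boxplus N)=r+\min_{P\in\overline{\mathcal F}}\operatorname{rank}(P\boxplus N).$$

We say that $H$ *simulates* $\mathcal F$ with *offset* $r$. For example, the gadget for $\left\{\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)\right\}$ acts as an arc that may be used in either direction, but not in both.

**Corollary 3.2.** *Let $B_1,\dots,B_T\subseteq B$. Let $H_t$ simulate a family $\mathcal Y_t$ of $B_t\times B_t$ matrices with offset $r_t$. Attach all the $H_t$ to the independent set $B$, keeping their other vertices disjoint. The resulting graph has min-rank*

$$\sum_t r_t+\min\operatorname{rank}\Big(D+\sum_tX_t\Big),$$

*where $D$ is a nonsingular diagonal matrix and $X_t\in\overline{\mathcal Y_t}$ is extended by zeros.*

*Proof.* The fitting matrices are the sums $D+\sum_t M_t$ with $M_t\in\mathcal M(H_t)$. Apply Theorem 3.1 to one summand at a time. ∎

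To prove Theorem 3.1, we first classify the minimum-rank matrices of one highly symmetric graph. We then build a gadget containing so many copies of this graph that most of them must have minimum rank.

### 3.2 A Rigidity Lemma

Let $R=\mathbb F^m$, with coordinatewise operations and projections $\pi_1,\dots,\pi_m$. The unital ring homomorphisms $R\to\mathbb F$ are the maps $\theta\circ\pi_i$, where $\theta$ is an automorphism of $\mathbb F$.

Let $\Omega_K$ be the set of pairs $x=(\alpha_x,\beta_x)\in R^K\times R^K$ with $\alpha_x\cdot\beta_x=1$. We call $x$ and $y$ *orthogonal*, written $x\perp y$, if $\alpha_x\cdot\beta_y=\alpha_y\cdot\beta_x=0$.

**Lemma 3.3.** *Let $K\ge7$. Let $M$ be an $\Omega_K\times\Omega_K$ matrix over $\mathbb F$ of rank at most $K$, with nonzero diagonal and with $M_{xy}=0$ whenever $x\perp y$. After possibly transposing $M$, there are a unital homomorphism $\sigma:R\to\mathbb F$ and nonzero scalars $c_x,c'_y$ such that*

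$$M_{xy}=c_xc'_y\,\sigma(\alpha_x\cdot\beta_y)\qquad\text{for all }x,y.$$

*Proof.* Write $M_{xy}=a_x\cdot b_y$ with $a_x,b_y\in\mathbb F^K$. We call $(a_x,b_x)$, taken up to nonzero multiples of each component, the *image* of $x$, and write $x\mapsto(a_x,b_x)$. Orthogonal pairs have orthogonal images.

Choose coordinates so that $(e_i,e_i)\mapsto(e_i,e_i)$ for all $i$. If $\alpha_x$ and $\beta_x$ both vanish at a coordinate, then so do $a_x$ and $b_x$. For distinct $i,j,l$ and $\lambda\in R$, put

$$p_{ij}(\lambda)=(e_i,\ e_i+\lambda e_j),\qquad \bar p_{ij}(\lambda)=(e_j-\lambda e_i,\ e_j),\qquad x_{ijl}=(e_j-e_i,\ e_j+e_l).$$

We have $p_{ij}(\lambda)\perp\bar p_{ij}(\lambda)$. Their images are supported on $\{i,j\}$, so each image determines the other. Moreover,

$$p_{ij}(\lambda)\perp p_{lj}(\mu),\qquad \bar p_{ij}(\lambda)\perp\bar p_{il}(\mu),\qquad x_{ijl}\perp p_{ij}(1),\ \bar p_{jl}(1),\ x_{lji}.$$

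**Step 1.** Call $i$ *idle for $j$* if $p_{ij}(1)\mapsto(e_i,e_i)$. We claim that at most two indices are idle for $j$.

If $i$ is idle, the image of $x_{ijl}$ is supported on $\{j,l\}$ and is orthogonal to that of $\bar p_{jl}(1)$. It therefore equals the image of $p_{jl}(1)$. Since $x_{ijl}\perp x_{lji}$, the images of $p_{jl}(1)$, for idle $l$, are pairwise orthogonal. So are the images of $\bar p_{jl}(1)$.

Let $\omega_l$ and $\bar\omega_l$ be the values of $a_jb_j/(a\cdot b)$ on these two images. Then $\omega_l+\bar\omega_l=1$, because the two images form dual bases of a plane. Two orthogonal images whose supports meet only in $j$ cannot both have $a_jb_j\ne0$. Hence at most one idle $l$ has $\omega_l\ne0$, and at most one has $\bar\omega_l\ne0$. This proves the claim.

**Step 2.** Fix $j$. Let $I_a$ be the set of $i$ for which the image of some $p_{ij}(\lambda)$ has $a_j\ne0$. Define $I_b$ likewise using $b_j$. Since $p_{ij}(\lambda)\perp p_{lj}(\mu)$, we cannot have $i\in I_a$ and $l\in I_b$ with $i\ne l$. If both sets were nonempty, they would be the same singleton, and $K-2$ indices would be idle. So one of them is empty.

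If $I_a$ is empty, call $j$ *straight*. There are then functions $u_{ij}:R\to\mathbb F$ with

$$p_{ij}(\lambda)\mapsto(e_i,\ e_i+u_{ij}(\lambda)e_j),\qquad \bar p_{ij}(\lambda)\mapsto(e_j-u_{ij}(\lambda)e_i,\ e_j).$$

Otherwise the same formulas hold with the two components exchanged, and we call $j$ *flipped*.

Suppose $j$ is straight and $l$ is flipped. As $K\ge7$, some $i\notin\{j,l\}$ is idle for neither. The images of $\bar p_{ij}(1)$ and $\bar p_{il}(1)$ are then not orthogonal, since $u_{ij}(1)u_{il}(1)\ne0$. This is a contradiction. After possibly transposing $M$, all indices are straight.

**Step 3.** Call $x$ *split* if

$$x=\Big(e_j-\sum_{i\in S}\lambda_ie_i,\ \ e_j+\sum_{l\in S'}\mu_le_l\Big)$$

for disjoint sets $S,S'$ avoiding $j$. Such an $x$ is orthogonal to every $p_{ij}(\lambda_i)$ and every $\bar p_{jl}(\mu_l)$. This forces

$$x\mapsto\Big(e_j-\sum_{i\in S}u_{ij}(\lambda_i)e_i,\ \ e_j+\sum_{l\in S'}u_{jl}(\mu_l)e_l\Big). \tag{2}$$

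Applying (2) to $x_{ijl}\perp x_{lji}$ gives $u_{ij}(1)u_{ji}(1)=1$. Applying it to

$$\big(e_i,\ e_i+\lambda e_j+(\rho+\lambda\mu)e_l\big)\perp\big(e_l-\mu e_j-\rho e_i,\ e_l\big)$$

gives

$$u_{il}(\rho+\lambda\mu)=u_{il}(\rho)+u_{ij}(\lambda)u_{jl}(\mu). \tag{3}$$

Also $u_{ij}(0)=0$. Rescale the coordinates so that $u_{i1}(1)=1$ for all $i\ne1$. Then $u_{1i}(1)=1$, and (3) gives $u_{il}(1)=1$ for all $i\ne l$. Taking $\rho=0$ in (3), with $\mu=1$ or $\lambda=1$, shows that all the $u_{ij}$ are one function $\sigma$. By (3), $\sigma$ is a unital ring homomorphism.

**Step 4.** Call $x$ *correct* if $x\mapsto(\sigma\alpha_x,\sigma\beta_x)$. A *frame* is a pair of dual bases $(f_i),(g_i)$ of $R^K$. Call it correct if every $(f_i,g_i+\lambda g_j)$ with $i\ne j$ is correct. The standard frame is correct. Steps 1–3 apply in any frame, so by (2) every pair that is split in a correct frame is correct.

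Change a correct frame by $f_2'=f_2-\nu f_1$ and $g_1'=g_1+\nu g_2$, keeping the other vectors. For $(i,j)\ne(2,1)$, the pair $(f_i',g_i'+\lambda g_j')$ is split in the old frame, hence correct. In the coordinates $\sigma f_i',\sigma g_i'$, the new frame is therefore straight, with $u_{ij}=\sigma$ for $(i,j)\ne(2,1)$. By (3), $u_{21}(\lambda)=u_{23}(\lambda)u_{31}(1)=\sigma(\lambda)$ as well. So the new frame is correct.

The same holds for any two indices in place of $1,2$. These elementary changes generate $SL_K(R)$, and every element of $\Omega_K$ belongs to a frame of determinant one. Hence every element is correct. ∎

### 3.3 The Construction

Let $B=[k]$ and $\mathcal F=\{P_1,\dots,P_m\}$. Writing the border last, replace each member

$$\begin{pmatrix}A&U\\V&X\end{pmatrix}\qquad\text{by}\qquad\begin{pmatrix}0&-I&0&I\\-I&X&V&0\\0&U&A&0\\I&0&0&0\end{pmatrix}.$$

Eliminating the leading $2k\times2k$ block recovers the original matrix, and this elimination commutes with the closure operations. So the replacement changes only the offset. After adding zero inner rows and columns, we may assume that

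$$P_i=\begin{pmatrix}A_i&J\\J^{\mathsf T}&0\end{pmatrix},\qquad A_i\in\mathbb F^{s\times s},\qquad J=\begin{pmatrix}I_k\\0\end{pmatrix}.$$

Let $A\in R^{s\times s}$ satisfy $\pi_i(A)=A_i$. Put

$$C=s+2k,\qquad L=C(s+2)^2,\qquad d=16L.$$

A vector of $R^s\oplus R^d$ has a *head* in $R^s$ and a *tail* in $R^d$. Define the bilinear form

$$\langle(t,w),(t',w')\rangle=tAt'^{\mathsf T}+w\cdot w'.$$

**The gadget $H$.** Its inner vertices are the pairs $x=(\alpha_x,\beta_x)$ of vectors with $\langle\alpha_x,\beta_x\rangle=1$. Two distinct inner vertices are adjacent unless $\langle\alpha_x,\beta_y\rangle=\langle\alpha_y,\beta_x\rangle=0$. A terminal $u$ is adjacent to $x$ if the $u$th head coordinate of $\alpha_x$ or of $\beta_x$ is nonzero.

The group $\Gamma=GL_d(R)$ acts on the tails, by $g$ on first components and by $g^{-\mathsf T}$ on second components. These maps are automorphisms of $H$ that fix the terminals.

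An *$h$-tuple* is a list of vectors $\alpha_1,\dots,\alpha_h,\beta_1,\dots,\beta_h$ such that, under each $\pi_i$, the tails of the $\alpha$'s are linearly independent and so are the tails of the $\beta$'s. Its *signature* consists of its heads and its Gram matrix $(\langle\alpha_j,\beta_l\rangle)$.

**Lemma 3.4.** *If $2h\le d$, every choice of heads and Gram matrix is the signature of an $h$-tuple. Two $h$-tuples with the same signature lie in the same $\Gamma$-orbit.*

*Proof.* We may work under one projection at a time. Let $W,W'$ be the $h\times d$ matrices of tails. The signature prescribes $S=W'W^{\mathsf T}$. For existence, take $W=(I\ \ 0\ \ 0)$ and $W'=(S\ \ I\ \ 0)$.

For the second claim, move $W$ to $(I\ \ 0)$, so that $W'=(S\ \ Y)$. The stabilizer of $W$ replaces $Y$ by $SZ+YZ'$, with $Z$ arbitrary and $Z'$ invertible. The columns of $Y$ span $\mathbb F^h$ modulo the column space of $S$. Any two matrices $Y$ with this property are related by such a replacement. ∎

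A *block* is an $8$-tuple with Gram matrix $I$. Its *vertices* are the inner vertices whose components lie in the spans of its $\alpha$'s and its $\beta$'s, respectively. They form a copy of $\Omega_8$. Given $M\in\mathcal M(H)$, a block is *tight* if the principal submatrix of $M$ on its vertices has rank $8$. That rank is always at least $8$.

**Lemma 3.5.** *Suppose the inner block of $M\in\mathcal M(H)$ has rank less than $d+C$. For every block $Q$, the fraction of $g\in\Gamma$ for which $gQ$ is not tight is less than $C/L$.*

*Proof.* By Lemma 3.4, there is an $8L$-tuple with Gram matrix $I$ whose heads are those of $Q$, repeated $L$ times. It splits into mutually orthogonal blocks $Q_1,\dots,Q_L$, all in the orbit of $Q$. Under each projection the form has rank at least $d$. Hence there are $d-8L$ further vertices, orthogonal to one another and to these blocks.

For every $g$, the images of these blocks and vertices give a block diagonal principal submatrix of $M$. Its rank is at least $d$ plus the number of $j$ for which $gQ_j$ is not tight. That number is therefore less than $C$. Now average over $g$, noting that each $gQ_j$ is uniformly distributed over the orbit of $Q$. ∎

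*Proof of Theorem 3.1.* We show that $H$ simulates the normalized family with offset $d$.

**Upper bound.** Define $M^i\in\mathcal M(H)$ by

$$M^i_{xy}=\pi_i\langle\alpha_x,\beta_y\rangle,\qquad M^i_{xu}=\pi_i\big((\alpha_x)_u\big),\qquad M^i_{uy}=\pi_i\big((\beta_y)_u\big).$$

It is obtained from $P_i\oplus I_d$ by taking linear combinations of inner rows and of inner columns. This remains true after the same twist and border scalings are applied to both matrices. So the left side of the theorem is at most the right side.

**Lower bound.** Fix $M\in\mathcal M(H)$ and $N$. If the inner block of $M$ has rank at least $d+C$, then (1) gives $\operatorname{rank}(M\boxplus N)\ge d+s+\operatorname{rank}N$. This suffices, because we may scale the border of $P_1$ to zero. So assume that Lemma 3.5 applies.

Let $t_1,\dots,t_s$ and $e_1,\dots,e_d$ be the standard bases of the heads and the tails, and let $t_0=0$. Define the *row vertices*

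$$x_j=(t_j+e_1,\ e_1+e_2)\quad(0\le j\le s),\qquad x_*=(e_2,\ e_1+e_2).$$

Define the *column vertices* $y_j,y_*$ by exchanging the two components. Finally, let

$$z=(e_1+e_2+e_3,\ e_1+e_2-e_3),\qquad z'=(e_4,e_4).$$

For every row vertex $x$ and column vertex $y$, the vertices $x,y,z,z'$ form a $4$-tuple. Let $S$ be its Gram matrix. By Lemma 3.4, it extends to an $8$-tuple with the invertible Gram matrix $\left(\begin{smallmatrix}S&I\\I&0\end{smallmatrix}\right)$. A change of basis turns this into a block $Q_{xy}$ containing all four vertices.

There are $(s+2)^2=L/C$ such blocks. By Lemma 3.5, some $g\in\Gamma$ makes all of them tight. Relabeling the inner vertices by $g$, we may assume that every $Q_{xy}$ is tight.

Lemma 3.3 assigns to each $Q_{xy}$ a homomorphism $\sigma$ and a choice of whether to transpose. We claim that these agree for all $x,y$. Write $z=(f_1,g_1)$ and $z'=(f_2,g_2)$. Every $Q_{xy}$ contains

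$$v=(f_1,\ g_1+g_2),\qquad v_\lambda=(f_1+\lambda f_2,\ g_1)\quad(\lambda\in R).$$

A block is untransposed exactly when $M_{z'v}\ne0$, so the choices agree. Since $\overline{\mathcal F}$ is closed under transposition, we may transpose $M$ and $N$ and assume that all blocks are untransposed. Then

$$\sigma(1+\lambda)=\frac{M_{v_\lambda v}M_{zz}}{M_{v_\lambda z}M_{zv}},$$

so the homomorphisms agree as well. Write $\sigma=\theta\circ\pi_i$.

Since $\langle\alpha_x,\beta_z\rangle=\langle\alpha_z,\beta_y\rangle=1$, the entries $M_{xz}$ and $M_{zy}$ are nonzero, and

$$M_{xy}=\frac{M_{xz}M_{zy}}{M_{zz}}\,\sigma\langle\alpha_x,\beta_y\rangle$$

for every row vertex $x$ and column vertex $y$.

Keep only the following rows of $M$: the row vertices, the vertices $(e_j,e_j)$ for $3\le j\le d$, and the border. Keep the corresponding columns, using the column vertices. The vertices $(e_j,e_j)$ contribute a nonsingular diagonal direct summand of order $d-2$.

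Scale the inner rows and columns so that $M_{xy}=\sigma\langle\alpha_x,\beta_y\rangle$. For $j\ge1$, subtract row $x_0$ from row $x_j$ and column $y_0$ from column $y_j$. Among the retained vertices, terminal $u$ is adjacent only to $x_u$ and $y_u$. We therefore obtain

$$I_d\oplus\begin{pmatrix}\theta(A_i)&JE\\DJ^{\mathsf T}&0\end{pmatrix}$$

for some diagonal matrices $D,E$. The second summand is a member $P$ of $\overline{\mathcal F}$. Hence $\operatorname{rank}(M\boxplus N)\ge d+\operatorname{rank}(P\boxplus N)$. ∎

## 4 Lower Bounds for Graphs with Tree Structures

### 4.1 Graphs of Small Pathwidth

A *program* of arity $\ell$ has $w$ registers over $\mathbb F$ and a sequence of steps. Each step names at most $\ell$ registers and gives a nonempty relation between their old and new values. The other registers keep their values. The program is *feasible* if it has a run that starts and ends with all registers zero.

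**Theorem 4.1.** *Fix $q$.*

*(a) For every fixed $\ell$, feasibility of programs of arity $\ell$ with $w$ registers reduces in polynomial time to deciding whether $\operatorname{minrk}(G)\le r$, where $G$ comes with a path decomposition of width $\sqrt w+O_\ell(1)$.*

*(b) Deciding whether $\operatorname{minrk}(G)\le r$, for $G$ of order $n$ with a given path decomposition of width $k$, reduces in polynomial time to feasibility of a program of constant arity with $k^2+O(k+\log n)$ registers.*

Thus the best base $c$ in a running time $c^{k^2}n^{O(1)}$ for min-rank equals, as an infimum, the best base for deciding programs of every fixed arity in time $c^w$ times a polynomial.

To prove the theorem, we pass through the setting of Corollary 3.2. A *system* is a sequence of nonempty families $\mathcal Y_t$ of $B_t\times B_t$ matrices, for $t\in[T]$. Its *arity* is $\max_t|B_t|$. A terminal is *live* from the first to the last $t$ at which it belongs to $B_t$. The *width* is the largest number of terminals live at one time.

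A *strong solution* is a choice of $Y_t\in\mathcal Y_t$ with $I+\sum_tY_t=0$. A *weak solution* is a choice of $X_t\in\overline{\mathcal Y_t}$ and a nonsingular diagonal $D$ with $D+\sum_tX_t=0$. Every strong solution is a weak one.

**Lemma 4.2.** *From a program of fixed arity $\ell$ with $w$ registers, one can construct in polynomial time a system of arity $O(\ell)$ and width $\sqrt w+O(\ell)$ with the following properties. If the program is feasible, the system has a strong solution. If the system has a weak solution, the program is feasible.*

*Proof.* We proceed in two stages.

**Stage 1: storing the registers.** Take $\lceil\sqrt w\rceil+1$ *lanes*, and assign the registers to distinct ordered pairs of distinct lanes. Unused pairs serve as registers that never change. Each lane $i$ has a current terminal $u_i$. The value of register $(i,j)$ will be the $(u_i,u_j)$ entry of the sum of the matrices chosen so far.

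Consider a step, and let $S$ be the set of at most $2\ell$ lanes that it involves. Create a new terminal $u_i'$ for each $i\in S$, and append these families.

- One family lives on $\{u_i,u_i':i\in S\}$. It consists of the matrices with $-Z$ on the old terminals, $Z'$ on the new terminals, and zeros elsewhere. Here $Z,Z'$ have zero diagonal, and the step permits the change from $Z$ to $Z'$.
- For each $j\notin S$, one family lives on the same terminals together with $u_j$. For arbitrary scalars $a_i,b_i$ ($i\in S$), it places $-a_i,a_i$ at $(u_i,u_j),(u_i',u_j)$ and $-b_i,b_i$ at $(u_j,u_i),(u_j,u_i')$.

Then retire $u_i$ for $i\in S$, and make $u_i'$ current. The row and column of a retired terminal never change again. They vanish exactly when the subtracted values were the stored ones. Hence the program is feasible if and only if some choice $Y_t\in\mathcal Y_t$ satisfies $\sum_tY_t=0$. All these matrices have zero diagonal.

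**Stage 2: removing twists and scalings.** Replace the $t$th family by *round $t$*. This round consists of that family, followed by the family $\{(0)\}$ on $\{u\}$ for each live $u\notin B_t$. Give every family in round $t$ two *clock* terminals, $c_{t-1}$ and $c_t$. Number all families consecutively, and give families $j$ and $j+1$ a common set $K_j$ of four new *key* terminals. The width and arity each grow by at most ten.

Let $\gamma$ generate $\mathbb F^*$, and let

$$\kappa=\begin{pmatrix}0&0&\gamma&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix}.$$

Add the following fixed entries to all matrices of the indicated families.

1. For each terminal, put $-1$ in its diagonal position in the first family containing it.
2. On $K_j\times K_j$, add $\kappa$ in family $j$ and $-\kappa$ in family $j+1$.
3. Let $u$ be a non-key terminal, and let $j<j'$ be consecutive families among those containing $u$. Choose a *partner* $p$ as follows. If $u$ is a clock, then $j'=j+1$, and $p$ is the first terminal of $K_j$. Otherwise $j,j'$ lie in rounds $t,t+1$, and $p=c_t$. Put $1$ at $(u,p)$ and $(p,u)$ in family $j$, and put $-1$ there in family $j'$.

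Each off-diagonal position in items 2 and 3 is used only by the two families named. The fixed entries sum to $-I$, so a feasible program gives a strong solution.

Conversely, take a weak solution, and write $X_j=D_j\tau_j(Y_j)E_j$, where $Y_j$ belongs to the $j$th new family, $\tau_j$ is a twist, and $D_j,E_j$ are diagonal. By item 1, $D_j(u)E_j(u)\ne0$ if $j$ is the first family containing $u$. On $K_j$ we have

$$D_j\tau_j(\kappa)E_j=D_{j+1}\tau_{j+1}(\kappa)E_{j+1}.$$

The left side has no zero row or column, so $D_{j+1}$ and $E_{j+1}$ are nonsingular on $K_j$. The zero pattern of $\kappa$ is not symmetric, so both twists transpose or neither does. The ratio $\kappa_{13}\kappa_{24}/(\kappa_{14}\kappa_{23})=\gamma$ is invariant under scaling, so their automorphisms agree. Thus $\tau_j=\tau_{j+1}$.

The bipartite support graph of $\kappa$ is connected. Hence $D_{j+1}=\lambda D_j$ and $E_{j+1}=\lambda^{-1}E_j$ on $K_j$, for some $\lambda\ne0$. Rescaling the pairs $(D_{j+1},E_{j+1})$ in order, which does not change $X_{j+1}$, we may take every $\lambda$ to be one.

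Item 3 now gives

$$D_j(u)E_j(p)=D_{j'}(u)E_{j'}(p),\qquad D_j(p)E_j(u)=D_{j'}(p)E_{j'}(u).$$

Apply these first to the clocks and then to the remaining terminals. They show that each terminal has the same nonzero scalings in every family containing it. So all the $X_j$ share one twist and one pair of nonsingular scalings, and $\sum_jY_j$ is diagonal. On the original terminals, this says that the matrices from Stage 1 sum to zero. ∎

*Proof of Theorem 4.1.* (a) Apply Corollary 3.2 to the system of Lemma 4.2, and put $r=\sum_tr_t$. Then $\operatorname{minrk}(G)\le r$ exactly when a weak solution exists. There are finitely many families of bounded arity, so the gadgets come from a fixed finite list. For the $t$th bag, take the live terminals and the inner vertices of the $t$th gadget.

(b) A nondeterministic machine walks along the decomposition and guesses a fitting matrix entry by entry. As in [12, Section 3.2], it keeps a subspace $\Lambda$ of pairs $(x,y)$. Here $x$ is the restriction to the current bag of a vector annihilated by all finished rows, and $y$ lists that vector's partial sums in the rows of the bag.

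Introducing a vertex adds a free coordinate to $x$ and a zero coordinate to $y$. Guessing an entry adds a multiple of some $x_j$ to some $y_i$. Forgetting vertex $i$ imposes $y_i=0$ and then deletes $y_i$ and $x_i$. The nullity of the matrix is the number of times that deleting a coordinate $x_i$ lowers $\dim\Lambda$.

Suppose the bag has $b\le k+1$ vertices and $\dim\Lambda=e$. Store $\Lambda$ by a choice of $e$ free coordinates and an $e\times(2b-e)$ table for the others. This table has at most $b^2$ entries. Each update consists of a bounded number of pivots and of changes, insertions or deletions of a row or column, all of which can be done in place. The machine therefore runs in polynomial time with $k^2+O(k+\log n)$ memory cells over $\mathbb F$.

Give each cell a register. Use $O(\log n)$ further registers for the state and for the addresses of the memory and input heads. To simulate one move, run through all addresses, compare each with the stored address digit by digit using a flag register, and act on a match. Finally, test for acceptance and clear the registers. All these steps have constant arity. ∎

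The *Primal Pathwidth SETH* [9] states that, for every $\varepsilon>0$, 3-SAT cannot be solved in time $(2-\varepsilon)^p|\varphi|^{O(1)}$ when a path decomposition of width $p$ of the primal graph of $\varphi$ is given.

**Corollary 4.3.** *Assume the Primal Pathwidth SETH. For every $q$ and $\varepsilon>0$, min-rank over $\mathbb F_q$ cannot be computed in time $(q-\varepsilon)^{k^2}n^{O(1)}$, given a path decomposition of width $k$.*

*Proof.* A formula with a decomposition of width $p$ gives a program on $p+1$ bits. It guesses a variable when that variable is introduced, tests each clause in a bag containing it, and clears a variable when it is forgotten.

Store each group of $\lfloor b\log_2q\rfloor$ bits in $b$ registers. The arity is at most $3b$, and the number of registers is $w=bp/\lfloor b\log_2q\rfloor+O(b)$. For a sufficiently large constant $b$, we have $(q-\varepsilon)^{w+O(\sqrt w)}=O((2-\varepsilon')^p)$ for some $\varepsilon'>0$. Apply Theorem 4.1(a). ∎

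### 4.2 Nodes Joined by $k$ Edges

The graphs just constructed have terminals of large degree. We now reduce the degrees, which turns small vertex separators into small edge cuts.

**Theorem 4.4.** *For every $q$ there is a constant $c$ with the following properties. Consider graphs of order $n$ given with a $k$-multiplicity path structure over $\mathscr P_c$.*

*(a) Their min-ranks can be computed in time $2^{O(k^2)}n^{O(1)}$, which is polynomial for $k=O(\sqrt{\log n})$.*

*(b) Let $\psi$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no polynomial time algorithm for $k\le\psi(n)\sqrt{\log n}$, even for graphs of maximum degree at most $c$.*

Part (a) is a consequence of [12]. Part (b) rests on the following lemma.

**Lemma 4.5.** *Every system of width $k$ and arity $a$ gives a graph $G$ and an integer $r\le\operatorname{minrk}(G)$ such that*

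$$\text{a strong solution exists}\ \Longrightarrow\ \operatorname{minrk}(G)=r\ \Longrightarrow\ \text{a weak solution exists}.$$

*The graph has an $O(k)$-multiplicity path structure with one node for each family. Its degrees, and the orders of the components of its nodes, are bounded in terms of $q$ and $a$. For fixed $a$, the construction takes polynomial time.*

*Proof.* Suppose $u$ is live at times $t_0,\dots,t_1$. For each such time $t$, create four *wire* terminals $u_t^\pm,\hat u_t^\pm$, and put $u^\pm_{t_0-1}=u$. Read a nonzero entry in position $(x,y)$ as an arc $x\to y$. At time $t$, use the following families.

- For each live $u$, a *fork* whose only matrix has $-1$ on the arcs $u^+_{t-1}\to u^+_t$ and $u^+_{t-1}\to\hat u^+_t$.
- For each live $u$, a fork whose only matrix has $-1$ on the arcs $u^-_t\to u^-_{t-1}$ and $\hat u^-_t\to u^-_{t-1}$.
- A copy of $\mathcal Y_t$ in which entry $(u,v)$ is moved to position $(\hat u^+_t,\hat v^-_t)$.

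Call these arcs *standard*. They form no directed cycle on the wire terminals. Within a family, each terminal is only a tail or only a head. A wire terminal lies in at most two families, and if it lies in two, it is a head in one and a tail in the other.

Let $G$ be the graph given by Corollary 3.2 for these families. Let $r$ be the sum of the offsets plus the number of wire terminals.

Choose matrices from the closures, and add a nonsingular diagonal $D$. A directed walk that enters and leaves a wire terminal must use two different families, and either both are transposed or neither is. So a walk whose interior vertices are wire terminals uses only standard arcs or only reversed standard arcs. The wire block is therefore triangular in a suitable order, and it is invertible. By Corollary 3.2, $\operatorname{minrk}(G)\ge r$, with equality exactly when the Schur complement of this block can vanish.

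The $(u,v)$ entry of the Schur complement is $D_{uv}$ plus a sum over directed paths from $u$ to $v$ through wire terminals. The weight of a path is the product of its arc entries and of $-1/D_{xx}$ over its interior vertices $x$.

Each such path crosses exactly one copy of some $\mathcal Y_t$. For given $t,u,v$ there is at most one path. Its weight is the $(u,v)$ entry of the twisted member of $\mathcal Y_t$, times a factor depending only on $(t,u)$ and a factor depending only on $(t,v)$. These factors may be zero. Hence the Schur complement has the form $D'+\sum_tX_t$, with $D'$ nonsingular diagonal and $X_t\in\overline{\mathcal Y_t}$. If it vanishes, we have a weak solution.

Conversely, take $D=I$ and use no twists or scalings. The Schur complement is then $I+\sum_tY_t$, so a strong solution makes it vanish.

Let node $t$ contain the inner vertices of the gadgets of time $t$, the wire terminals with subscript $t$, and the original terminals that become live at time $t$. The only edges between nodes join some $u^\pm_{t-1}$ to a fork gadget of time $t$. The two fork gadgets are fixed, so there are $O(k)$ such edges for each $t$. Every terminal lies in at most two gadgets, and a component of a node meets at most $2a+3$ gadgets. This gives the remaining bounds. ∎

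*Proof of Theorem 4.4.* (a) For each node, form one bag for each of its components, adding the at most $2k$ vertices of the node that have neighbors in other nodes. Between two nodes, insert a bag containing the endpoints of the edges joining them. All bags have size at most $2k+c$. Apply the algorithm of [12], stated in Section 1.1.

(b) We use a standard padding argument; see Molter [10] for recent uses with pathwidth. Consider the W[1]-complete problem of finding a clique of size $h$ in a graph of order $n_0$.

A program guesses $h$ binary names of $\lceil\log_2n_0\rceil$ bits each. For every two positions, and every pair of names that is not an edge, it checks with a flag register that the guess differs from that pair. It then clears the registers. The program has constant arity, $O(h\log n_0)$ registers, and polynomially many steps. We may assume it has at least $n_0$ steps.

Lemmas 4.2 and 4.5 give a graph of order $n\ge n_0$ and multiplicity $k\le c'\sqrt{h\log n_0}$. The constants $c$ and $c'$ depend only on $q$. If $\psi(n_0)\ge c'\sqrt h$, the assumed algorithm solves the clique instance in polynomial time. Otherwise $n_0$ is bounded by a computable function of $h$, and we use exhaustive search. Thus Clique would be in FPT. ∎

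### 4.3 The Size of the Tables

Two gadgets $H,H'$ on $[k]$ are *equivalent* if $\operatorname{minrk}(H\cup G)-\operatorname{minrk}(H'\cup G)$ is the same for all graphs $G$ that meet them exactly in $[k]$.

A *$k$-edge piece* is a graph with a list of $k$ vertices, with repetitions allowed. Two pieces are glued by joining their $j$th listed vertices by an edge, for each $j$. Equivalence of pieces is defined in the same way.

Any table from which the min-rank of every completion can be recovered must distinguish inequivalent objects. For $k=1$, the table of [4] shows that there are at most two classes of pieces.

**Theorem 4.6.** *Fix $q$, and let $\nu(k)$ be the number of equivalence classes of gadgets on $[k]$. For $k\ge2$,*

$$q^{k^2-4k-2}-1\ \le\ \log_2\nu(k)\ \le\ O\big(q^{k^2}\log k\big).$$

*The number of equivalence classes of $k$-edge pieces is $2^{2^{\Omega(k^2)}}$ or more.*

*Proof.* There are $q^{k^2-2k}$ matrices of order $k$ with zero diagonal and with ones along a fixed directed $k$-cycle. An orbit under twists and nonsingular scalings has at most $q^{2k+2}$ members. So there is a set $\mathcal Z$ of at least $q^{k^2-4k-2}$ such matrices, all in different orbits.

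For nonempty $S\subseteq\mathcal Z$ and $Z\in\mathcal Z$, consider the system with the two families

$$\{Y-I:Y\in S\},\qquad\{-Z\}.$$

If $Z\in S$, it has a strong solution. Conversely, a weak solution has the form

$$D+D_1\tau(Y-I)E_1-D_2\tau'(Z)E_2=0,\qquad Y\in S.$$

The diagonal shows that $D_1,E_1$ are nonsingular. The other entries give $D_1\tau(Y)E_1=D_2\tau'(Z)E_2$. The left side has no zero row or column, so $D_2,E_2$ are nonsingular too. Hence $Y$ and $Z$ lie in one orbit, and $Z=Y\in S$.

Let $H_S$ and $G_Z$ simulate the two families, with offsets $r_S$ and $r_Z$. By Corollary 3.2,

$$\operatorname{minrk}(H_S\cup G_Z)\ge r_S+r_Z,\quad\text{with equality if and only if }Z\in S.$$

Restrict attention to the sets $S$ containing a fixed $Z_0$. Comparing the values for $Z$ and $Z_0$ cancels $r_S$ and reveals whether $Z\in S$. Thus we have $2^{|\mathcal Z|-1}$ inequivalent gadgets.

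For pieces, apply Lemma 4.5 to the same system. The first node depends only on $S$, and the second only on $Z$. They are joined by $O(k)$ edges in a fixed pattern, and $r$ is a sum of a term depending on $S$ and a term depending on $Z$. The same comparison gives $2^{|\mathcal Z|-1}$ inequivalent pieces. Adding isolated listed vertices to both sides extends the bound to every sufficiently large number of edges.

For the upper bound we use [12, Lemma 1]. If $M$ has inner block $A$, then $\operatorname{rank}(M\boxplus N)-\operatorname{rank}A$ depends on $M$ only through the subspace

$$\Big\{(x,y)\in\mathbb F^{2k}:\ M\tbinom{w}{x}=\tbinom0y\text{ for some }w\Big\}.$$

There are $O(q^{k^2})$ subspaces of $\mathbb F^{2k}$. For each one, record the least inner rank that occurs in $\mathcal M(H)$, minus the overall least inner rank. By (1), a value above $2k$ is never better than a minimum-rank inner block with zero border, so it may be recorded as infinity. This table determines the class of $H$, and each entry has at most $2k+2$ possible values. ∎

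## 5 Open Problems

**Open Problem I.** For separators of $k$ vertices, the exponent of $q$ in the table size is $(1-o(1))k^2$. What is the leading constant for cuts of $k$ edges? Lemma 4.5 spends many edges on each terminal.

**Open Problem II.** How small can the gadgets of Theorem 3.1 be? In particular, does Theorem 4.4(b) hold when the nodes are perfect graphs?

**Open Problem III.** Theorem 4.1 is an equivalence for path decompositions. Is there an equally tight equivalence between min-rank at treewidth $k$ and constraint satisfaction over $\mathbb F_q$ at treewidth about $k^2$?

## References

[1] Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. *IEEE Trans. Inform. Theory* 57 (2011).

[2] M. Ben-Zvi, A. Ma, M. Reyes. A Kochen–Specker theorem for integer matrices and noncommutative spectrum functors. *J. Algebra* 491 (2017).

[3] Y. Berliner, M. Langberg. Index coding with outerplanar side information. *Proc. ISIT*, 2011.

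[4] S. H. Dau, Y. M. Chee. Polynomial time algorithm for min-ranks of graphs with simple tree structures. arXiv:1304.6832.

[5] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27 (1968).

[6] W. Haemers. An upper bound for the Shannon capacity of a graph. *Colloq. Math. Soc. János Bolyai* 25 (1978).

[7] H. van der Holst. The maximum corank of graphs with a 2-separation. *Linear Algebra Appl.* 428 (2008).

[8] B. M. P. Jansen, J. J. H. M. Wulms. Lower bounds for protrusion replacement by counting equivalence classes. *Proc. IPEC*, 2016.

[9] M. Lampis. The Primal Pathwidth SETH. arXiv:2403.07239.

[10] H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

[11] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16 (1996).

[12] S. A. Perles, O. Weinstein. Efficient algorithms for minrank and index coding for low-treewidth graphs. arXiv:2612.09939.

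[13] P. Šemrl. Applying projective geometry to transformations on rank one idempotents. *J. Funct. Anal.* 210 (2004).
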